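# Sharp bounds for Schwarz coarse spaces chosen independently of the subdomains for the indefinite Helmholtz problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $H_k$-GenEO preconditioner of Dolean, Fry, Graham and Langer computes its coarse space on one decomposition and solves local problems on another. Its GMRES estimate is uniform over the second decomposition. We determine the cost of this uniformity for additive Schwarz with linear elements on the unit square or cube, and box subdomains of size $H\lesssim k^{-1}$ with one layer of overlap. Let the coarse space hold a small fraction $\rho$ of the unknowns, let the coefficient have contrast at most $\alpha$, and let $H$ and $h/H$ be small in terms of $\rho$. Away from discrete resonances, and in the worst case over coefficients and decompositions, the best attainable constant in $\|r^{(m)}\|^2\le(1-\gamma^2)^m\|r^{(0)}\|^2$ satisfies
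$$\gamma^{-2}\asymp K:=\min\bigl\{\rho^{-1},(\alpha^d/\rho)^{1/(d+1)}\bigr\}.$$
Halving the residual takes $\sqrt K$ iterations, up to logarithmic factors. The lower bounds hold for every coarse space, so a mesh-independent rate requires a fixed fraction of all unknowns. The upper bounds come from an explicit space in which local eigenfunctions are summed along the lines of a finite plane.

**MSC Classes:** 65N22, 65N55, 65F10

## 1 Introduction

We study the limits of two-level additive Schwarz preconditioning for the problem
$$-\operatorname{div}(A\nabla u)-k^2u=f\ \text{ in }\Omega=(0,1)^d,\qquad u=0\ \text{ on }\partial\Omega,\tag{1.1}$$
where $d\in\{2,3\}$, $k>0$, and $A$ is symmetric with $I\le A\le\alpha I$.

A spectral coarse space is usually computed on the subdomains that carry the local solves. The $H_k$-GenEO method [6] separates these two roles. Its eigenproblems are posed on a coarse decomposition, and its local solves on a nested fine decomposition that plays no part in the eigenproblems. One coarse space must therefore serve many fine decompositions. We ask how small such a space can be.

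**Aim of the paper and related work.** GenEO was introduced for positive definite problems in [13]. It was analysed for indefinite problems in [1, 7], following Cai and Widlund [4]. The indefinite eigenproblem and the second decomposition were brought into this theory in [6], and the sequel [5] allows the two decompositions to be unrelated. These papers give sufficient conditions for convergence.

For one given smoother, the optimal coarse space of a given dimension is spanned by eigenvectors [2]. For the Laplacian with minimal overlap, and with a coarse grid and subdomains of size $\ell$, the condition number is $O(\ell/h)$ [8]. Brenner [3] proved this estimate sharp, and hers is the closest earlier lower bound. In terms of the coarse fraction $\rho\approx(h/\ell)^d$, it reads $\rho^{-1/d}$. We know of no earlier result that optimises over all coarse spaces against a family of decompositions.

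We borrow the splitting used in component mode synthesis [9], the small-overlap trace estimate [8], the superimposed codes of Kautz and Singleton [11], and the trace argument of the theory of widths [12].

**The main results.** Write $\tau$ for the eigenvalue tolerance, $C_{\rm stab}$ for the stability constant of (1.1), and $n$ for the number of unknowns. The present state of the theory is as follows.

- Theorem 3.1 of [6] states a GMRES rate independent of $A$, $k$, $h$ and the fine decomposition when $H\lesssim k^{-1}$ and $\tau\gtrsim(1+C_{\rm stab})^2k^2$. For $k\ge1$ its hypothesis makes the constant in the approximation estimate [6, (3.10)] less than one. Applying that estimate to a function orthogonal to the coarse space shows that the coarse space then has dimension $n$.
- In [5] the same conditions are obtained for $h\sim k^{-1}$, with a rate depending on the coefficient bounds. Finer meshes require stricter conditions.

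One may hope to keep the conclusion of [6] with $o(n)$ coarse functions. Theorem 3.1 shows that no coarse space allows this, even for $A=I$. Theorem 3.2 shows that this lower bound is sharp. In the setting of the abstract, the coarse fraction that is necessary and sufficient for a prescribed small $\gamma$ is
$$\rho\asymp\min\{\gamma^2,\ \alpha^d\gamma^{2d+2}\}.\tag{1.2}$$
In particular, any small fixed fraction gives a rate independent of the contrast. For $A=I$ we obtain $K=\rho^{-1/(d+1)}$, in place of the coarse-grid value $\rho^{-1/d}$. For $H_k$-GenEO itself, no fixed $\tau<1$ gives mesh-independent convergence for all nested fine decompositions (Corollary 3.3).

The bounds on $\gamma$ match up to constants, and those on the iteration count match up to logarithms. We treat only box subdomains with one layer of overlap. For $\alpha>1$ the extremal coefficient is anisotropic and varies on the scale of the mesh.

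## 2 Useful background

### 2.1 Problem formulation and discretisation

Split each cube of the grid $h\mathbb Z^d$ into the $d!$ simplices around its main diagonal. Let $V^h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, with nodal basis $\{\phi_x\}$ and dimension $n\asymp h^{-d}$. The $L^2$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. We set
$$a(u,v)=(A\nabla u,\nabla v),\qquad b(u,v)=a(u,v)-k^2(u,v),\qquad (u,v)_{1,k}=a(u,v)+k^2(u,v),$$
with norms $\|\cdot\|_a$ and $\|\cdot\|_{1,k}$. Then $|b(u,v)|\le\|u\|_{1,k}\|v\|_{1,k}$. Positive constants $c,C$ depend only on $d$.

**Assumption 2.1.** The numbers $1/H$ and $M:=H/h$ are integers, $\alpha\ge1$, and
$$0<\rho\le\rho_0,\qquad kH\le c_0,\qquad h\le\rho^4H,$$
where $\rho_0,c_0\in(0,1)$ are sufficiently small constants depending only on $d$.

This assumption is in force throughout. For fixed $\rho$ it covers both $h\to0$ and $h\asymp k^{-1}$. We put
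$$K=\min\bigl\{\rho^{-1},(\alpha^d/\rho)^{1/(d+1)}\bigr\},\qquad K_*=\min\bigl\{K,\ (\rho\log(1/\rho))^{-1}\bigr\}.$$
Note that $\rho^{-1/(d+1)}\le K\le\rho^{-1}$, and that
$$\rho K=(\alpha/K)^d\quad\text{if }\alpha\le1/\rho.\tag{2.1}$$

On each simplex, $\partial_iv$ is the difference quotient along the only edge parallel to $e_i$. The simplices around such an edge have total volume $h^d$. Hence, for $v\in V^h$,
$$\|\partial_iv\|^2=h^{d-2}\sum_x\bigl(v(x+he_i)-v(x)\bigr)^2,\qquad\text{and also}\qquad \|v\|^2\asymp h^d\sum_xv(x)^2.\tag{2.2}$$
Suppose that the functions in a space $U\subset V^h$ are supported in a cube of side $\ell$. Comparison with the Dirichlet Laplacian on that cube gives
$$\|v\|_a^2\le\lambda\|v\|^2\ \text{ for all }v\in U\quad\Longrightarrow\quad\dim U\le(\ell\sqrt\lambda)^d.\tag{2.3}$$

For any subspace $U\subset V^h$, consider the eigenproblem $a(\psi,v)=\lambda(\psi,v)$ in $U$. Let $E(U)$ be the span of its eigenfunctions with $\lambda\le k^2/\rho$, and let $\Pi_U$ be the associated spectral projection. Then
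$$\dim E(U)\le H^{-d}\rho^{-d/2},\qquad k^2\|v\|^2\le\rho\|v\|_a^2\quad\text{if }v\in U,\ \Pi_Uv=0.\tag{2.4}$$
For $U=V^h$ we write $E$ and $\Pi$.

### 2.2 Domain decomposition

**Definition 2.2.** A *fine decomposition* is a partition of $\Omega$ into open axis-parallel boxes $D_j$, $j\ge1$, with vertices on the grid and side lengths in $[H/4,H]$. The local space $V_j$ is spanned by the $\phi_x$ with $x\in\overline{D_j}\cap\Omega$. The *interface* $\Gamma$ is the set of nodes of $\Omega$ that lie on the boundary of a box.

Thus $V_j$ is the local space of [6] on the extension of $D_j$ by one layer of elements. These extensions have bounded overlap. The Friedrichs inequality gives
$$k\|v\|\le Cc_0\|v\|_{1,k},\qquad b(v,v)\ge\tfrac12\|v\|_{1,k}^2\qquad(v\in V_j,\ j\ge1).\tag{2.5}$$
We call the cubes of the grid $H\mathbb Z^d$ in $\Omega$ the *$H$-cubes*.

A coarse space $V_0\subset V^h$ is *admissible* if $b$ is nondegenerate on it. In that case we define $T_j:V^h\to V_j$ for $j\ge0$ by
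$$b(T_ju,v)=b(u,v)\qquad\text{for all }v\in V_j.$$
The preconditioned operator is $T=\sum_{j\ge0}T_j$. As in [6], GMRES uses the inner product $(\cdot,\cdot)_{1,k}$, so
$$\|r^{(m)}\|_{1,k}=\min_{p\in\mathcal P_m}\|p(T)r^{(0)}\|_{1,k},\qquad\mathcal P_m=\{p:\deg p\le m,\ p(0)=1\}.$$
As the right-hand side varies, $r^{(0)}$ runs through the range of $T$.

**Definition 2.3.** Let $\gamma\in[0,1]$ be the largest number such that $\|r^{(m)}\|_{1,k}^2\le(1-\gamma^2)^m\|r^{(0)}\|_{1,k}^2$ for all $m$ and all $r^{(0)}$ in the range of $T$. Let $m_{1/2}$ be the least $m$ such that $\|r^{(m)}\|_{1,k}\le\frac12\|r^{(0)}\|_{1,k}$ for all such $r^{(0)}$.

We also use $P=\sum_{j\ge0}P_j$, where $P_j$ is the $a$-orthogonal projection onto $V_j$. Its eigenvalues lie in $(0,C]$.

### 2.3 The $H_k$-GenEO coarse space

Partition $\Omega$ into unions of $H$-cubes, and extend each part by one layer to obtain $\Omega_i^c$. The operator $\Xi_i$ sets nodal values on $\partial\Omega_i^c$ to zero. It divides every other nodal value by the number of these subdomains to which the node is interior. The $H_k$-GenEO space of [6] is spanned by functions $\Xi_i\psi$, where $\psi\in V^h|_{\Omega_i^c}$ solves
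$$b_{\Omega_i^c}(\psi,v)=\lambda(\Xi_i\psi,\Xi_iv)_{1,k}\qquad\text{for all }v\in V^h|_{\Omega_i^c}$$
with $\lambda\le\tau$. The subscript on $b$ indicates the domain of integration.

### 2.4 A superimposed coarse space

Put $J=d2^d$, and let $C_1\ge J$ be a constant to be fixed in Lemma 3.4. Choose
$$L=\lceil C_1/\rho\rceil,\qquad N=\lceil\rho KL^d\rceil,\qquad\text{a prime }q\in[C_1K,2C_1K].$$
For $\rho_0$ small,
$$q^2Lh\le8C_1^3\rho H\le H/4.\tag{2.6}$$

A *cell* is an open cube $B=Lh(\mathbf i+(0,1)^d)$ with $\mathbf i\in\mathbb Z^d$. Let $V_B$ be spanned by the $\phi_x$ with $x\in B\cap\Omega$. These spaces are mutually orthogonal. Let $V_{\rm sk}$ be the $(\cdot,\cdot)_{1,k}$-orthogonal complement of their sum.

Let $\psi_{B,1},\dots,\psi_{B,N}$ be the lowest eigenfunctions of $a(\psi,v)=\lambda(\psi,v)$ in $V_B$, orthonormal in $(\cdot,\cdot)_{1,k}$. If $\dim V_B<N$, we complete the list with zeros.

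A *run* consists of the $q^2$ cells with indices $\mathbf i+l(1,\dots,1)$, $0\le l<q^2$, where $i_1\in q^2\mathbb Z$. Each cell belongs to exactly one run. Label the cells of each run by the points of $\mathbb F_q^2$ in any way. A *line* is a set of $q$ cells of one run whose labels form an affine line with slope in $\{0,\dots,J-1\}$.

**Definition 2.4.** The *superimposed coarse space* is $E+Z$, where
$$Z=V_{\rm sk}+\operatorname{span}\Bigl\{\Psi_{\mathcal L,l}:=\sum_{B\in\mathcal L}\psi_{B,l}\ :\ \mathcal L\text{ a line},\ 1\le l\le N\Bigr\}.$$

This space does not depend on the fine decomposition. The dimension of $E$ is bounded independently of $h$, and $Z$ is spanned by functions with supports of diameter at most $C\rho^{-3}h$.

The idea is that an interface cuts only a few cells of each run. One coarse function can therefore serve $q$ cells, because the local solves remove what it adds in the uncut ones. A similar gain over eigenvector truncation appears in Kashin's theorem on widths [10].

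## 3 Statement of the main results and theoretical tools

We state the two theorems and a corollary first. The lemmas that follow are combined in Section 4.

**Theorem 3.1 (Lower bound for every coarse space).** *Let Assumption 2.1 hold, and let $H\le1/\log(1/\rho)$; for $\alpha=1$ it suffices that $H\le1/3$. There is a diagonal, elementwise constant coefficient $A$, independent of $k$ and satisfying $I\le A\le\alpha I$, with the following property. For every admissible $V_0$ with $\dim V_0\le\rho n$, some fine decomposition that refines the partition into $H$-cubes has*
$$\gamma^2\le C/K\qquad\text{and}\qquad m_{1/2}\ge c\sqrt{K_*}.$$

**Theorem 3.2 (Matching upper bound).** *Let Assumption 2.1 hold. Let $A$ be any coefficient with $I\le A\le\alpha I$ for which $b$ is nondegenerate on $V^h$. Then the superimposed coarse space is admissible and has dimension at most $\rho n$. For every fine decomposition it gives*
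$$\gamma^2\ge c/K\qquad\text{and}\qquad m_{1/2}\le C\sqrt K\log K.$$

**Corollary 3.3 (The $H_k$-GenEO tolerance).** *There is a constant $C_2=C_2(d)$ such that the following holds. Let Assumption 2.1 hold with $A=I$ and $H\le1/3$. Let $V_0$ be an $H_k$-GenEO space as in Section 2.3, with*
$$0<\tau\le1-C_2\rho^{-2/d}(kh)^2.$$
*Then either the coarse problem is singular, or $m_{1/2}\ge c\rho^{-1/(2d+2)}$ for some fine decomposition nested in the coarse one.*

For fixed $k$, $H$ and $\tau<1$, the corollary applies with $\rho=(h/H)^{1/4}$ once $h$ is small. The resulting lower bound tends to infinity as $h\to0$.

*Proof.* Let $Y_i$ be the span of the selected eigenfunctions on $\Omega_i^c$. Eigenfunctions with distinct eigenvalues are orthogonal in both forms. Hence $b_{\Omega_i^c}(v,v)\le\tau\|\Xi_iv\|_{1,k}^2$ on $Y_i$.

Require $v\in Y_i$ to vanish at all nodes within distance $h$ of a face of an $H$-cube. Over all $i$, this imposes at most $Cn/M\le\rho n/2$ conditions. The remaining functions satisfy $\Xi_iv=v$, and therefore $(1-\tau)\|v\|_a^2\le2k^2\|v\|^2$. Their supports are disjoint for different $i$. By (2.3),
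$$\dim V_0\le\rho n/2+\bigl(2k^2/(1-\tau)\bigr)^{d/2}\le\rho n$$
if $C_2$ is large. Now apply Theorem 3.1 with $\alpha=1$, for which $K_*=K=\rho^{-1/(d+1)}$. ∎

### 3.1 Properties of the superimposed coarse space

**Lemma 3.4 (Stable decomposition).** *For a suitable $C_1=C_1(d)$ we have $\dim(E+Z)\le\rho n$. For every fine decomposition, each $v\in V^h$ can be written as $v=\sum_{j\ge0}v_j$, with $v_0\in Z$, $v_j\in V_j$ for $j\ge1$, and*
$$\sum_{j\ge0}\|v_j\|_{1,k}^2\le CK\|v\|_{1,k}^2.\tag{3.1}$$

*Proof. Step 1: dimension.* The dimension of $V_{\rm sk}$ is the number of nodes on cell boundaries, which is at most $Cn/L$. By (2.6), at most $Cn/(q^2L^d)$ runs meet $\Omega$. Each has $Jq$ lines, and $N\le2\rho KL^d$. Thus $\dim Z\le C\rho n/C_1$, with $C$ independent of $C_1$. We fix $C_1$ so that this is at most $\rho n/2$. Also $\dim E\le\rho n/2$, by (2.4) and $M\ge\rho^{-4}$.

*Step 2: cut cells.* Call a cell *cut* if it contains a node of $\Gamma$. By (2.6), each run lies in an open cube $G$ of side at most $H/4$. A box that meets $G$ contains a neighbourhood in $G$ of a vertex of $G$, and at most $d$ of its face planes pass through $G$. The boxes are disjoint, so at most $2^d$ of them meet $G$.

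Hence $\Gamma\cap G$ lies in at most $J$ grid planes. Each of these planes meets at most one cell of the run, so the run has at most $J$ cut cells. There are $J$ lines through a cut cell $B$, and each other cell lies on at most one of them. We can therefore choose a line $\mathcal L(B)$ through $B$ that contains no other cut cell.

*Step 3: the coarse component.* Decompose $v$ orthogonally as
$$v=v_{\rm sk}+\sum_Bv_B,\qquad v_B=\sum_{l=1}^Nx_{B,l}\psi_{B,l}+y_B,\qquad x_{B,l}=(v_B,\psi_{B,l})_{1,k},$$
and define
$$v_0=v_{\rm sk}+\sum_{B\text{ cut}}\ \sum_{l=1}^Nx_{B,l}\Psi_{\mathcal L(B),l}.$$
The contribution of $B$ has squared norm at most $q\|v_B\|_{1,k}^2$. Each run has at most $J$ contributions, and different runs are orthogonal. Therefore
$$\|v_0\|_{1,k}^2\le Jq\|v\|_{1,k}^2\le CK\|v\|_{1,k}^2.$$
The function $v-v_0$ vanishes on all cell boundaries and equals $y_B$ on each cut cell $B$.

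*Step 4: the interface values.* We claim that
$$\alpha h^{d-2}\sum_{x\in\Gamma}(v-v_0)(x)^2\le CK\|v\|_{1,k}^2.\tag{3.2}$$
If $\alpha\ge1/\rho$, then $N=L^d\ge\dim V_B$. All $y_B$ vanish, and the left side is zero.

Otherwise (2.3) and (2.1) give
$$\|y_B\|\le LhN^{-1/d}\|y_B\|_a\le(hK/\alpha)\|y_B\|_a.$$
Every finitely supported sequence satisfies, by telescoping $y_t^2-y_{t+1}^2$,
$$y_s^2\le2\Bigl(\sum_{t\ge s}y_t^2\Bigr)^{1/2}\Bigl(\sum_{t\ge s}(y_{t+1}-y_t)^2\Bigr)^{1/2}.\tag{3.3}$$
Apply this on the grid lines normal to each of the at most $J$ planes that contain $\Gamma\cap B$. With (2.2) we get
$$h^{d-2}\sum_{x\in\Gamma\cap B}y_B(x)^2\le Ch^{-1}\|y_B\|\,\|\nabla y_B\|\le C(K/\alpha)\|y_B\|_a^2.$$
Summing over the cut cells proves (3.2).

*Step 5: the local components.* Let $g=\sum_{x\in\Gamma}(v-v_0)(x)\phi_x$. Assign each $x\in\Gamma$ to one closed box that contains it. This gives $g=\sum_jg_j$ with $g_j\in V_j$. Since $\|\phi_x\|_{1,k}^2\le C\alpha h^{d-2}$, estimate (3.2) yields
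$$\|g\|_{1,k}^2+\sum_j\|g_j\|_{1,k}^2\le CK\|v\|_{1,k}^2.$$
The function $v-v_0-g$ vanishes on all box boundaries. Its restrictions to the boxes thus belong to the spaces $V_j$ and are mutually orthogonal. Taking $v_j=g_j+(v-v_0-g)|_{D_j}$ proves (3.1). ∎

### 3.2 Slow modes of a cut cube

We now construct the example for Theorem 3.1, under the hypotheses of that theorem. Replacing $\alpha$ by $\min\{\alpha,1/\rho\}$ does not change $K$, so we assume $\alpha\le1/\rho$. Then $\alpha\le K$.

An $H$-cube $Q=H(\mathbf i+(0,1)^d)$ is *active* if all entries of $\mathbf i$ are odd and at most $1/H-2$. There are at least $cH^{-d}$ active cubes. They lie at distance at least $H$ from one another and from $\partial\Omega$.

Give the value $\alpha_Q=\alpha$ to half of the active cubes, rounding up. Share the others as evenly as possible among the values $\alpha_Q=1,2,4,\dots$ that do not exceed $\alpha$. When $H\le1/\log(1/\rho)$, each of these values is taken by at least $cH^{-d}/\log(1/\rho)$ cubes.

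Label the nodes of $\overline Q$ by $(t,y)\in\{0,\dots,M\}\times\{0,\dots,M\}^{d-1}$. On $Q$, enlarged by $h$ on every side, define $A$ between the planes $t$ and $t+1$ by
$$A=\operatorname{diag}(\alpha_t,1,\dots,1),\qquad\alpha_t=\begin{cases}1,&t\equiv1\pmod3,\\ \alpha_Q,&\text{otherwise}.\end{cases}$$
Elsewhere put $A=I$.

Let $\mathcal S=3\mathbb Z\cap[M/3,2M/3]$. For $s\in\mathcal S$, the fine decomposition $\mathcal D_s$ consists of the $H$-cubes, with every active cube cut in two along $t=s$. For this decomposition we write
$$P=P_s'+P''.$$
Here $P_s'$ is the sum of the projections for the two parts of all active cubes. The operator $P''$ is the sum of $P_0$ and the projections for the inactive cubes. It does not depend on $s$.

Let $V_Q$ be spanned by the $\phi_x$ with $x\in\overline Q$. For $\nu\in\{1,\dots,M+1\}^{d-1}$, let $e_\nu(y)$ be a multiple of $\prod_i\sin\frac{\pi\nu_i(y_i+1)}{M+2}$ with $h^{d-2}\sum_ye_\nu(y)^2=1$. Put
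$$\mu_\nu=\sum_iz(\nu_i),\qquad z(j)=4\sin^2\frac{\pi j}{2M+4}.$$
By the argument for (2.2), $V_Q$ is the $a$-orthogonal sum over $\nu$ of the spaces of functions $\psi_te_\nu(y)$. On the space with index $\nu$, the energy is
$$a_\mu(\psi,\psi)=\sum_{t=-1}^M\alpha_t(\psi_{t+1}-\psi_t)^2+\mu\sum_{t=0}^M\psi_t^2,\qquad\psi_{-1}=\psi_{M+1}=0,$$
with $\mu=\mu_\nu$. There $P_s'$ acts as $P^-+P^+$, where $P^-$ and $P^+$ are the $a_\mu$-orthogonal projections onto sequences supported in $t\le s$ and $t\ge s$, respectively.

**Lemma 3.5.** *For $\mu\in[\rho^4,1]$ and $s\in\mathcal S$, the operator $P^-+P^+$ has an $a_\mu$-unit eigenvector $w_s$ whose eigenvalue $\theta(\mu)$ satisfies*
$$\frac{\sqrt\mu}{2\alpha_Q}\le\theta(\mu)\le\frac{24\sqrt\mu}{\alpha_Q},\qquad\frac\mu{\mu'}\le\frac{\theta(\mu')}{\theta(\mu)}\le\frac{\mu'}\mu\quad(\mu\le\mu'\le1).\tag{3.4}$$
*Moreover, for every $\psi$,*
$$\sqrt\mu\sum_{s\in\mathcal S}a_\mu(\psi,w_s)^2\le16\,a_\mu(\psi,\psi).\tag{3.5}$$

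*Proof.* Let $g_\pm$ be the normalised Riesz representers of $\psi\mapsto\psi_{s\pm1}$, and put $\chi=a_\mu(g_-,g_+)$. Both solve the homogeneous three-term recurrence at $t\ge s+2$ and vanish at $M+1$. They are therefore proportional on $t\ge s+1$.

The sequence $g_--\chi g_+$ is orthogonal to $g_+$. It thus vanishes at $s+1$, and hence on all of $t\ge s+1$. Since $P^-g_+=0$, we obtain $P^-g_-=g_--\chi g_+$. The same argument applies to $P^+$. So
$$w_s=(g_-+g_+)/\sqrt{2+2\chi}$$
is a unit eigenvector with eigenvalue $\theta=1-\chi$.

The minimum of $a_\mu(\psi,\psi)$ subject to $\psi_{s\pm1}=x_\pm$ is
$$\zeta(x_--x_+)^2+\kappa_-x_-^2+\kappa_+x_+^2,\qquad\zeta=\frac{\alpha_Q^2}{2\alpha_Q+\mu}\in\Bigl[\frac{\alpha_Q}3,\frac{\alpha_Q}2\Bigr].\tag{3.6}$$
Here
$$\kappa_+=\frac{\alpha_Q\mu}{2\alpha_Q+\mu}+\min_{\psi_{s+1}=1}\sum_{t\ge s+1}\bigl(\alpha_t(\psi_{t+1}-\psi_t)^2+\mu\psi_t^2\bigr),$$
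and $\kappa_-$ is defined in the same way on the left.

By (3.3), the last minimum is at least $\sqrt\mu$. For an upper bound, put $l=\lceil\mu^{-1/2}\rceil$ and let $\psi$ drop by $1/l$ across each of the first $l$ edges with $t\equiv1\pmod 3$. This is possible because $3l\le6\rho^{-2}\le M/3$. The cost is at most $1/l+3l\mu\le7\sqrt\mu$. Thus $\sqrt\mu\le\kappa_\pm\le8\sqrt\mu$.

Let $\Sigma_\mu$ be the matrix of the form (3.6). Its inverse is the Gram matrix of the unnormalised representers, so
$$\chi=\bigl[(1+\kappa_-/\zeta)(1+\kappa_+/\zeta)\bigr]^{-1/2}>0.$$
Since $2\sqrt\mu/\alpha_Q\le\kappa_\pm/\zeta\le24\sqrt\mu/\alpha_Q$, the first part of (3.4) follows. Next, $\theta$ is the smallest eigenvalue of $\Sigma_\mu$ relative to its diagonal. We have $\Sigma_\mu\le\Sigma_{\mu'}\le(\mu'/\mu)\Sigma_\mu$, and the same holds for the diagonals. This gives the second part.

Finally, taking $x_-=x_+=1$ in (3.6) shows that
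$$a_\mu(\psi,g_\pm)^2=\psi_{s\pm1}^2\min_{\varphi_{s\pm1}=1}a_\mu(\varphi,\varphi)\le16\sqrt\mu\,\psi_{s\pm1}^2.$$
Hence $a_\mu(\psi,w_s)^2\le16\sqrt\mu\,(\psi_{s-1}^2+\psi_{s+1}^2)$. The indices $s\pm1$ with $s\in\mathcal S$ are all distinct, and summation gives (3.5). ∎

Let $\mathcal W_s$ be the set of functions $w=(w_s)_te_\nu(y)$, taken over all active cubes and all $\nu$ with $\mu_\nu\in[\rho^4,1]$. These are $a$-orthonormal eigenvectors of $P_s'$. We write $\mu_w$ for the value $\mu_\nu$ belonging to $w$.

The next lemma is the only place where the bound on $\dim V_0$ enters.

**Lemma 3.6 (A poorly served cut).** *If $\dim V_0\le\rho n$, there is $s\in\mathcal S$ such that*
$$\sum_{w\in\mathcal W_s}\sqrt{\mu_w}\,a(P''w,w)\le C\rho n/M.\tag{3.7}$$

*Proof.* Let $X$ be the compression of $P''$ to $V_{\rm act}=\bigoplus_{Q\text{ active}}V_Q$. For an inactive cube $D_j$, all but $CM^{d-1}$ of the nodal basis functions of $V_j$ are orthogonal to $V_{\rm act}$. So $P_j$ has rank at most $CM^{d-1}$ on $V_{\rm act}$, and
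$$\operatorname{tr}X\le\dim V_0+CH^{-d}M^{d-1}\le C\rho n.$$
Summing (3.5) over $Q$ and $\nu$ gives
$$\sum_{s\in\mathcal S}\sum_{w\in\mathcal W_s}\sqrt{\mu_w}\,a(v,w)^2\le16\|v\|_a^2\qquad(v\in V_{\rm act}).$$
Apply this to an orthonormal eigenbasis of $X$, weighted by the eigenvalues. The sum over $s$ of the left side of (3.7) is then at most $16\operatorname{tr}X$. Since $\#\mathcal S\ge cM$, the claim follows. ∎

**Lemma 3.7 (Counting slow modes).** *Let $s\in\mathcal S$, $\theta_*\in[\rho/4,1/4]$ and $\varepsilon\in[\rho,1]$. There is a set $W\subset\mathcal W_s$ whose eigenvalues lie within $\varepsilon\theta_*$ of $\theta_*$, and for which*
$$\#W\ge cH^{-d}\rho^{-d},\qquad\#W\cdot\min_{w\in W}\sqrt{\mu_w}\ge c\,\varepsilon\,\sigma(\theta_*)\,n/M.\tag{3.8}$$
*Here $\sigma(\theta_*)=(\alpha\theta_*)^d$ if $\alpha\theta_*\le1/4$, and $\sigma(\theta_*)=1/\log(1/\rho)$ otherwise.*

*Proof.* In the first case put $\alpha'=\alpha$. In the second case, which cannot occur for $\alpha=1$, let $\alpha'$ be the power of two with $1/8<\alpha'\theta_*\le1/4$. We use the cubes with $\alpha_Q=\alpha'$.

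By (3.4), $\theta$ is continuous and $\theta(\rho^4)<\theta_*\le\theta(1/4)$. Hence $\theta(\mu_*)=\theta_*$ for some $\mu_*\in[\rho^4,1/4]$, and $\sqrt{\mu_*}\ge\alpha'\theta_*/24$. Let $W$ consist of the modes of these cubes with $\mu_*\le\mu_\nu\le(1+\varepsilon)\mu_*$. By (3.4), their eigenvalues lie in the required interval.

The increments of $\sqrt{z(j)}$ are at most $\pi/M$, and $\varepsilon M\sqrt{\mu_*}\ge c\rho^{-2}$. So at least $cM\sqrt{\mu_*}$ of the values $z(j)$ lie below $\mu_*/2$. Also, every subinterval of $[\mu_*/2,2\mu_*]$ of length $\varepsilon\mu_*$ contains at least $c\varepsilon M\sqrt{\mu_*}$ of them. Each cube therefore contributes at least $c\varepsilon(M\alpha'\theta_*)^{d-1}$ modes.

The number of cubes is at least $cH^{-d}$ in the first case and $cH^{-d}/\log(1/\rho)$ in the second. Now (3.8) follows from $M\ge\rho^{-4}$ and $H^{-d}M^{d-1}\asymp n/M$. ∎

### 3.3 From eigenvalues to GMRES residuals

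The operator $T$ need not be normal, and the coarse problem may be nearly singular. We deal with both difficulties by removing a perturbation of low rank. Eigenvalues are counted with multiplicity.

**Lemma 3.8.** *Fix a fine decomposition and an admissible $V_0$. There are a number $R\le CH^{-d}\rho^{-d/2}$ and an operator $S$ with positive eigenvalues such that the following hold.*

1. *The ordered eigenvalues satisfy $|\sqrt{\lambda_i(S)}-\sqrt{\lambda_i(P)}|\le C\rho$.*
2. *Call an interval* rich *if it contains more than $(\rho^{-1/2}+2)R$ eigenvalues of $S$. Let $I_i$ be disjoint rich intervals, and let $\omega_i>0$ satisfy $\sum_i\omega_i\le1$. Then some nonzero $r^{(0)}$ in the range of $T$ satisfies, for all $m\le\rho^{-1/2}$,*
$$\|r^{(m)}\|_{1,k}^2\ge(1-2\rho)\Bigl(\inf_{p\in\mathcal P_m}\sum_i\omega_i\inf_{I_i}p^2\Bigr)\|r^{(0)}\|_{1,k}^2.\tag{3.9}$$

*Proof.* On a subspace $U\subset V^h$ define $\tilde b_U(u,v)=b(u,v)+k^2(\Pi_Uu,\Pi_Uv)$. By (2.4),
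$$(1-\rho)a\le\tilde b_U\le a\quad\text{on }U.\tag{3.10}$$
The matrix of $T$ is $\bigl(\sum_{j\ge0}\mathbf E_j\mathbf B_j^{-1}\mathbf E_j^T\bigr)\mathbf B$. Here $\mathbf B$ and $\mathbf B_j$ represent $b$ on $V^h$ and $V_j$, and $\mathbf E_j$ represents the inclusion. Define $S$ by the same formula, with $\tilde b:=\tilde b_{V^h}$ and $\tilde b_{V_j}$ in place of $b$. Then $S$ is self-adjoint and positive definite with respect to $\tilde b$.

The same formula with $a$ gives $P$. By (3.10) and the min–max principle,
$$(1-\rho)\lambda_i(P)\le\lambda_i(S)\le(1-\rho)^{-1}\lambda_i(P),$$
which proves part 1.

The difference of two inverses has the same rank as the difference of the two matrices. Hence
$$\operatorname{rank}(T-S)\le R:=\dim E+\sum_{j\ge0}\dim E(V_j).$$
There are at most $CH^{-d}$ boxes, and $\dim E(V_j)\le C\rho^{-d/2}$ for $j\ge1$ by (2.3). Together with (2.4), this gives the bound on $R$.

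Because $I_i$ is rich, the corresponding spectral subspace of $S$ contains a vector $v_i$ with
$$\tilde b(v_i,v_i)=\omega_i,\qquad\Pi v_i=0,\qquad(T-S)S^lv_i=0\quad\text{for }-1\le l<\lfloor\rho^{-1/2}\rfloor.$$
Put $r^{(0)}=\sum_iv_i$. Then $r^{(0)}=TS^{-1}r^{(0)}$ lies in the range of $T$. For $p\in\mathcal P_m$ we have $p(T)r^{(0)}=p(S)r^{(0)}$, and so
$$\|p(T)r^{(0)}\|_{1,k}^2\ge\tilde b\bigl(p(S)r^{(0)},p(S)r^{(0)}\bigr)\ge\sum_i\omega_i\inf_{I_i}p^2.$$
Finally, (2.4) and (3.10) give $\|r^{(0)}\|_{1,k}^2\le(1+\rho)/(1-\rho)$. This proves (3.9). ∎

**Lemma 3.9 (Surviving eigenvalues).** *Let $W$ be as in Lemma 3.7, and suppose that the mean of $a(P''w,w)$ over $W$ is at most $\beta/2$, where $\beta>0$. Then, for $\mathcal D_s$, the following interval is rich:*
$$\bigl\{\lambda\ge0:\ |\sqrt\lambda-\sqrt{\theta_*}|\le\varepsilon\sqrt{\theta_*}+\sqrt\beta+C\rho\bigr\}.$$

*Proof.* The compression of $P''$ to $\operatorname{span}W$ has trace at most $\beta\,\#W/2$. Hence $a(P''v,v)\le\beta\|v\|_a^2$ on a subspace of dimension at least $\#W/2$. Write $P-\theta_*=(P_s'-\theta_*)+P''$ and use $0\le P''\le P$. On this subspace we get
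$$\|(P+\theta_*)^{-1/2}(P-\theta_*)v\|_a\le(\varepsilon\sqrt{\theta_*}+\sqrt\beta)\|v\|_a.$$
Also $|\lambda-\theta_*|/\sqrt{\lambda+\theta_*}\ge|\sqrt\lambda-\sqrt{\theta_*}|$. By the min–max principle, $P$ has at least $\#W/2$ eigenvalues with $|\sqrt\lambda-\sqrt{\theta_*}|\le\varepsilon\sqrt{\theta_*}+\sqrt\beta$.

Part 1 of Lemma 3.8 transfers this count to $S$. For $\rho_0$ small, $\#W/2\ge cH^{-d}\rho^{-d}$ exceeds $(\rho^{-1/2}+2)R\le CH^{-d}\rho^{-(d+1)/2}$. ∎

The coarse space may clear some intervals of eigenvalues. The last lemma shows that this does not help GMRES if those intervals are sparse. It uses a polynomial form of the classical device of multiplying by a product of cosines. Put
$$\eta=1/50,\qquad\xi_0=\eta,\qquad\xi_i=i\quad(i\ge1).$$

**Lemma 3.10.** *Let $m\ge1$, and let $\mathcal B\subset\{1,\dots,m\}$ satisfy $\sum_{i\in\mathcal B}1/i\le1/6$. There are weights $\omega_0,\dots,\omega_m>0$ with sum one such that*
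$$\sum_{i\notin\mathcal B}\omega_i\,p(x_i^2)^2\ge4/5$$
*whenever $p\in\mathcal P_{\lfloor m/2\rfloor}$ and $|x_i-\xi_i|\le\eta$.*

*Proof.* For $i\in\mathcal B$ we take $x_i=i$. Let $\ell_i$ be the value at zero of the $i$-th Lagrange polynomial for the nodes $x_0^2,\dots,x_m^2$. Then
$$0<\ell_0=\prod_{j\ge1}(1-x_0^2/x_j^2)^{-1}\le(1-8\eta^2)^{-1}\le1.01.$$
For $i\ge1$,
$$|\ell_i|=\frac{x_0^2}{x_i^2-x_0^2}\prod_{j\ge1,\,j\ne i}\bigl|1-x_i^2/x_j^2\bigr|^{-1}.$$
The first factor is at most $8\eta^2/i^2$. If $x_j=j$ for all $j\ge1$, the product equals $2(m!)^2/((m-i)!\,(m+i)!)\le2$.

Now move the nodes linearly from the integers to their given positions. The absolute values of the two partial derivatives of $\log|1-x_i^2/x_j^2|$ add up to
$$\frac{2x_i}{x_j|x_j-x_i|}\le\frac{4i}{j|j-i|},\qquad\text{and}\qquad\sum_{j\ne i}\frac{i}{j|j-i|}\le3(1+\log i).$$
So the product grows by a factor of at most $(ei)^{12\eta}\le2\sqrt i$, and $|\ell_i|\le i^{-3/2}/50$. These bounds on $|\ell_0|,\dots,|\ell_m|$ have sum less than $1.1$. Let $\omega_i$ be the bounds divided by their sum. For $\tilde p\in\mathcal P_m$, interpolation and the Cauchy–Schwarz inequality give
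$$1=\sum_i\ell_i\,\tilde p(x_i^2)\le1.1\Bigl(\sum_i\omega_i\,\tilde p(x_i^2)^2\Bigr)^{1/2}.\tag{3.11}$$

Let $\mathsf C_l$ be the Chebyshev polynomial of degree $l$. For $i\in\mathcal B$ put
$$l_i=\lceil2m/i\rceil\le3m/i,\qquad\varphi_i(\lambda)=\mathsf C_{l_i}\Bigl(1-\frac{2\lambda}{i^2}\sin^2\frac{\pi}{4l_i}\Bigr).$$
Then $\varphi_i(0)=1$, $\varphi_i(i^2)=0$, and $|\varphi_i|\le1$ on $[0,4m^2]$. Since $\sum_{i\in\mathcal B}l_i\le m/2$, we may apply (3.11) to $\tilde p=p\prod_{i\in\mathcal B}\varphi_i$. This proves the lemma. ∎

## 4 Proof of the main results

The upper bound needs one more lemma, which turns a stable decomposition into GMRES estimates. Its first two steps adapt the perturbation argument of [4, 6].

**Lemma 4.1.** *Let $b$ be nondegenerate on $V^h$, let $E\subset V_0$, and fix a fine decomposition. Suppose that every $v\in V^h$ has a decomposition satisfying (3.1) with $v_0\in V_0$, where now $K$ may be any number in $[1,1/\rho]$. Then $V_0$ is admissible, $\gamma^2\ge c/K$, and $m_{1/2}\le C\sqrt K\log(2K)$.*

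*Proof. Step 1: basic estimates.* The splitting $V_0=E\oplus(V_0\cap\ker\Pi)$ is orthogonal for both $b$ and $(\cdot,\cdot)_{1,k}$. The form $b$ is nondegenerate on $E$. By (2.4), $b(v,v)\ge\frac12\|v\|_{1,k}^2$ on $\ker\Pi$. Hence $V_0$ is admissible, $\Pi T_0=\Pi$, and $\|T_0u\|_{1,k}\le2\|u\|_{1,k}$.

Fix $u\ne0$, and set
$$F=\sum_{j\ge0}\|T_ju\|_{1,k}^2,\qquad T'=T-T_0,\qquad v=u-T_0u\in\ker\Pi.$$
Bounded overlap and (2.5) give
$$F\le C\|u\|_{1,k}^2,\qquad\|Tu\|_{1,k}^2\le CF,\qquad k\|T'u\|\le Cc_0F^{1/2}.\tag{4.1}$$
Decomposing $v$ as in (3.1), we find
$$\tfrac12\|v\|_{1,k}^2\le b(v,v)=b(u,v)=\sum_{j\ge0}b(T_ju,v_j)\le(CKF)^{1/2}\|v\|_{1,k}.$$
Therefore
$$\|v\|_{1,k}^2+\|u\|_{1,k}^2\le CKF.\tag{4.2}$$

*Step 2: the bound on $\gamma$.* Since $b(T_0u,v)=0$,
$$(Tu,u)_{1,k}=\|T_0u\|_{1,k}^2+\sum_{j\ge1}b(T_ju,T_ju)+2k^2(T_0u,v)+2k^2(T'u,u).$$
By (2.4), (4.2) and $\rho K\le1$,
$$k^2|(T_0u,v)|=k^2|((I-\Pi)T_0u,v)|\le\rho\|T_0u\|_{1,k}\|v\|_{1,k}\le C\sqrt\rho\,F.$$
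Likewise $k\|u\|\le\|T_0u\|_{1,k}+\sqrt\rho\,\|v\|_{1,k}\le CF^{1/2}$. With (2.5) and (4.1), it follows that
$$(Tu,u)_{1,k}\ge(\tfrac12-C\sqrt\rho-Cc_0)F\ge F/4.$$
Hence $(Tu,u)_{1,k}^2\ge(c/K)\|Tu\|_{1,k}^2\|u\|_{1,k}^2$. One minimal residual step thus multiplies the squared residual norm by at most $1-c/K$. GMRES does at least as well as repeated steps of this kind, so $\gamma^2\ge c/K$.

*Step 3: a resolvent estimate.* Complexify $V^h$ and extend the forms to Hermitian ones. Let $\Pi_1$ be the spectral projection defined like $\Pi$, but with cut-off $3k^2$. Then $\Pi_1T_0=\Pi_1$, and every $w$ satisfies
$$b(w,w)\ge\tfrac12\|w\|_{1,k}^2-\tfrac32\|\Pi_1w\|_{1,k}^2,\qquad\|\Pi_1w\|_{1,k}\le2k\|w\|.\tag{4.3}$$
Let $\delta=c_2/K$, with $c_2$ small. Suppose that $|z-1|\ge1/2$ and that $g=(T-z)u$ satisfies $\|g\|_{1,k}\le\delta\|u\|_{1,k}$. We have $(1-z)\Pi_1u=\Pi_1g-\Pi_1T'u$, so (4.1)–(4.3) give
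$$\|\Pi_1u\|_{1,k}\le C(c_0+c_2)F^{1/2}.$$
Apply (4.3) to $u$ and to $T_0u$. This yields
$$b(u,u)\ge\tfrac14\|u\|_{1,k}^2,\qquad b(Tu,u)=\sum_{j\ge0}b(T_ju,T_ju)\in[F/4,F].$$
Thus $\lambda=b(Tu,u)/b(u,u)$ lies in an interval $[a_1,a_2]=[c/K,C]$ whose endpoints do not depend on $c_2$. We may take $a_1\le1$ and $a_2\ge3$. Moreover $|\lambda-z|=|b(g,u)|/b(u,u)\le4\delta$.

Consequently $T-z$ is invertible, with $\|(T-z)^{-1}\|_{1,k}\le1/\delta$, for all $z$ outside
$$G=\{|z-1|<1/2\}\cup\{\operatorname{dist}(z,[a_1,a_2])<5\delta\}.$$

*Step 4: the iteration count.* Put
$$p_l(z)=\mathsf C_l\Bigl(\frac{a_2+a_1-2z}{a_2-a_1}\Bigr)\Big/\mathsf C_l\Bigl(\frac{a_2+a_1}{a_2-a_1}\Bigr).$$
The denominator is at least $\frac12e^{cl\sqrt{a_1}}$. Also $|\mathsf C_l(x)|\le\exp\bigl(Cl\operatorname{dist}(x,[-1,1])^{1/2}\bigr)$ for complex $x$. For $c_2$ small, it follows that $|p_l|\le2e^{-cl/\sqrt K}$ on the neighbourhood of $[a_1,a_2]$, and $|p_l|\le C^l$ on the disc.

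The modulus of $1-z/a_2$ is at most $1$ on that neighbourhood and at most $1-1/(2a_2)$ on the disc. So, for a suitable integer $C_3=C_3(d)$, the polynomial $p=p_l\,(1-z/a_2)^{C_3l}$ satisfies $|p|\le2e^{-cl/\sqrt K}$ on $\overline G$. The contour $\partial G$ has length at most $C$, and Cauchy's formula gives
$$\|p(T)\|_{1,k}\le CKe^{-cl/\sqrt K}.$$
Since $p\in\mathcal P_{(1+C_3)l}$, the bound on $m_{1/2}$ follows. ∎

*Proof of Theorem 3.2.* Apply Lemmas 3.4 and 4.1 with $V_0=E+Z$. ∎

*Proof of Theorem 3.1.* Take the coefficient of Section 3.2. Given $V_0$, choose $s$ by Lemma 3.6 and use the decomposition $\mathcal D_s$.

*Step 1: two rich intervals.* Apply Lemma 3.7 with $\theta_*=1/(4K)$ and $\varepsilon=1$. Since $\alpha\le K$, identity (2.1) gives $\sigma(\theta_*)=4^{-d}\rho K$. By (3.7) and (3.8), the mean of $a(P''w,w)$ over $W$ is at most $C/K$. Lemma 3.9 shows that $I_0=[0,\delta]$ is rich for some $\delta=C/K$. For $\rho_0$ small, $\delta<1/8$.

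If $u$ vanishes on $\Gamma$, then $a(Pu,u)\ge\sum_j\|u|_{D_j}\|_a^2=\|u\|_a^2$. Such functions form a space of dimension at least $n/2$. Hence $I_1=[1/2,\infty)$ is also rich.

*Step 2: the bound on $\gamma$.* Use (3.9) with $m=1$, $\omega_0=1-\delta$ and $\omega_1=\delta$. Let $p(\lambda)=1-y\lambda$. If $y\le4$, the sum in (3.9) is at least $(1-\delta)(1-8\delta)$. If $y>4$, it is at least
$$1-\delta-2y\delta+\delta y^2/16\ge1-17\delta.$$
Thus $1-\gamma^2\ge(1-2\rho)(1-17\delta)$, and so $\gamma^2\le2\rho+17\delta\le C/K$.

*Step 3: many rich intervals.* Let $m=\lfloor c_1\sqrt{K_*}\rfloor$, where $c_1\le\eta$ is chosen below. For $\rho_0$ small, $m\ge2$. For $0\le i\le m$ put
$$\theta_i=\Bigl(\frac{\xi_i}{2m}\Bigr)^2,\qquad\varepsilon_i=\frac\eta{4(i+1)},\qquad I_i'=\{\lambda\ge0:|2m\sqrt\lambda-\xi_i|\le\eta\}.$$
Then $\theta_i\in[\rho/4,1/4]$, $\varepsilon_i\in[\rho,1]$ and $\varepsilon_i\sqrt{\theta_i}\le\eta/(8m)$. Let $W_i$ be the set given by Lemma 3.7 for $(\theta_i,\varepsilon_i)$. These sets are disjoint, because their eigenvalues lie in the disjoint intervals $I_i'$.

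Put $\beta=(\eta/(8m))^2$. Let $\mathcal B$ be the set of indices $i$ for which the mean of $a(P''w,w)$ over $W_i$ exceeds $\beta/2$. We have $C\rho\le\eta/(4m)$ for $\rho_0$ small, so Lemma 3.9 shows that $I_i'$ is rich whenever $i\notin\mathcal B$.

By (3.8), each $i\in\mathcal B$ contributes at least
$$\frac{c}{(i+1)m^2}\,\min\Bigl\{\Bigl(\frac\alpha{m^2}\Bigr)^d,\frac1{\log(1/\rho)}\Bigr\}\,\frac nM$$
to the left side of (3.7). Using $\rho/\alpha^d=K^{-(d+1)}$, we obtain
$$\sum_{i\in\mathcal B}\frac1{i+1}\le C\max\bigl\{(m^2/K)^{d+1},\ m^2\rho\log(1/\rho)\bigr\}\le Cc_1^2.$$
Choose $c_1$ so that this is at most $1/12$. Then $0\notin\mathcal B$ and $\sum_{i\in\mathcal B}1/i\le1/6$.

*Step 4: the iteration count.* Apply (3.9) to the intervals $I_i'$ with $i\notin\mathcal B$, using the weights of Lemma 3.10. After the substitution $\lambda=x^2/(4m^2)$, that lemma gives an initial residual with
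$$\|r^{(\lfloor m/2\rfloor)}\|_{1,k}^2\ge\tfrac45(1-2\rho)\|r^{(0)}\|_{1,k}^2>\tfrac14\|r^{(0)}\|_{1,k}^2.$$
Hence $m_{1/2}>m/2\ge c\sqrt{K_*}$. ∎

**Remark 4.2.** The lower bound comes from fixing the coarse space before the fine decomposition. If the decomposition is known, take $V_0$ to be the sum of $E$ and the $(\cdot,\cdot)_{1,k}$-orthogonal complement of the functions vanishing on $\Gamma$. Its dimension is at most $Cnh/H$, and (3.1) holds with $K=1$. Lemma 4.1 then gives $\gamma\ge c$ for every coefficient for which $b$ is nondegenerate on $V^h$.
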